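# Implementable Policies in Data-driven Multistage Stochastic Programming: A $T^{2p+4}$ Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Park and Hanasusanto give a sample complexity of $\widetilde{\mathcal O}(T^{p+3}\epsilon^{-p-2})$ for the first-stage decision of a $T$-stage stochastic program driven by an unknown $p$-dimensional Markov process. Their method also returns a policy for the later stages. We show that, under their regularity conditions, no method can extend this guarantee to its policy: an $\epsilon$-optimal policy requires $\widetilde\Omega(T^{2p+4}\epsilon^{-p-2})$ historical observations. The hard programs have $\mathcal O(\log(T/\epsilon))$ variables per stage, one feasible first-stage decision, and a known optimal value. For $\epsilon\ge 2^{-T}$, the exponent persists up to $o(1)$ with polynomially bounded transition densities. The bound is tight up to logarithms when the decisions lie in bounded sets on which the value functions are Lipschitz. If, in addition, the density is bounded by a constant and $p\ge4$, the horizon exponent falls to at most $p+7$.

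## 1 Introduction

We study the multistage stochastic programming (MSP) problem

$$\min\ \mathbb E\Big[\sum_{t=1}^T c_t(x_t,\xi_t)\Big]\quad\text{s.t.}\quad x_t\in\mathcal X_t(x_{t-1},\xi_t),\quad t=1,\dots,T. \tag{1}$$

The decision $x_t\in\mathbb R^d$ may depend on $\xi_1,\dots,\xi_t$. The continuous costs $c_t$, the measurable multifunctions $\mathcal X_t$ and the initial values $x_0,\xi_1$ are known. The data form a time-homogeneous Markov process on $\Xi=[0,1]^p$ whose transition density $f$ is unknown.

Park and Hanasusanto [10] approximate (1) by a Markov Recombining Scenario Tree (MRST), built by kernel regression from two historical trajectories. They bound the sample size needed for an $\epsilon$-optimal first-stage decision by $\widetilde{\mathcal O}(T^{p+3}\epsilon^{-p-2})$. They also present an implementable policy as an advantage of MRST: at an unseen realization, one minimizes the stage cost plus the estimated cost-to-go [10, Remark 1].

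Their bound evaluates the first decision as if every later decision were optimal. A user of the policy, however, pays for errors at all $T$ stages. The standard remedy [15] is to solve each stage to accuracy $\epsilon/T$, which multiplies the sample size by $T^{p+2}$. This looks wasteful. Decisions do not affect the data process, so any policy can be replayed on the history, and in several related models better algorithms avoid the extra factor of $T$ (see Remark 2).

We prove that the factor cannot be avoided here. Our contributions are the following.

1. Under the assumptions of [10], with logarithmically many variables per stage, every method needs $\widetilde\Omega((T^2/\epsilon)^{p+2})$ observations to produce an $\epsilon$-optimal policy. This exceeds the bound of [10] by a factor $T^{p+1}$, up to logarithms. It holds for linear programs, and for policies that keep learning while they run.
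2. For $\epsilon\ge2^{-T}$, we obtain the same exponent, up to $o(1)$, with densities bounded by a polynomial in $T/\epsilon$. The proof places a sum-check protocol inside the recourse problem.
3. Under a global form of the boundedness and Lipschitz conditions of [10], a standard scheme matches the lower bound. For $p\ge4$, a constant bound on the density permits a strictly smaller exponent, so the polynomial growth in item 2 is needed.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\mathbb I(\cdot)$ for an indicator, and $\mathbb E_\gamma$ for expectation over $\xi'\sim f(\cdot\,|\,\gamma)$. Bits are elements of $\mathbb F_2$, and $|u|$ is the Hamming weight of a bit vector. A *$\theta$-copy* of a bit equals that bit with probability $(1+\theta)/2$. Throughout, $\epsilon\in(0,1]$ and $\Lambda=T^2/\epsilon$. Asymptotic constants may depend on $p$, and a tilde hides logarithmic factors.

## 2 Problem Statement

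The value functions of (1) satisfy $Q_{T+1}=0$ and

$$V_t(x,\gamma)=\mathbb E_\gamma[Q_{t+1}(x,\xi')],\qquad Q_t(x,\xi)=\min_{x'\in\mathcal X_t(x,\xi)}c_t(x',\xi)+V_t(x',\xi).$$

The *history* consists of two independent stationary trajectories of length $N+1$, independent of the process in (1). A *method* selects each feasible $x_t$ as a measurable function of the history, a random seed and $\xi_1,\dots,\xi_t$. Its computing power is unrestricted.

The suboptimality $\mathrm{Sub}$ of a method is its expected total cost, given the history and the seed, minus $Q_1(x_0,\xi_1)$. Telescoping gives the performance difference identity [4]

$$\mathrm{Sub}=\sum_{t=1}^T\mathbb E[G_t\mid\text{history, seed}],\qquad G_t=c_t(x_t,\xi_t)+V_t(x_t,\xi_t)-Q_t(x_{t-1},\xi_t)\ge0. \tag{2}$$

The guarantee of [10] concerns $G_1$ alone.

### 2.1 Quiz-and-Audit Instances

In our instances the decision maker answers a stream of random yes-or-no questions. The next observation may echo the question together with a noisy version of its answer, and a false answer then costs $\Delta\asymp\epsilon/T$ on average. There are too many questions for the history to reveal the answers through echoes.

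The quiz alone would violate the requirement of [10] that $V_t(x,\cdot)$ be Lipschitz, because a tiny change in the current point changes the echo. We therefore add an audit, triggered by a mismatched echo. It charges a false answer the same amount $\Delta$, in about $T$ installments of size about $1/\Lambda$. Such small installments can be encoded separately in about $\Lambda^p$ cells, each of which reveals almost nothing until it has been visited about $\Lambda^2$ times.

**Parameters.** Fix positive integers $m,n,J,k$, an integer $q\ge2$, and vectors $v_1,\dots,v_q\in\mathbb F_2^n$ such that

$$\#\{\rho\in[q]:\langle v_\rho,w\rangle=1\}\ge q/4\quad\text{for every nonzero }w\in\mathbb F_2^n. \tag{3}$$

On a first reading one may take $m=n=1$ and $v_\rho=1$, which suffices for Theorem 1(a). The set of questions is $\mathcal Z=[J]\times[n]^m$. Put

$$Z=|\mathcal Z|,\quad K=q^m,\quad h=\frac1{\lceil K^{1/p}\rceil},\quad T_0=\Big\lfloor \frac T2\Big\rfloor,\quad H=\Big\lfloor\frac{T-T_0-1}{m+1}\Big\rfloor,$$

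$$\Delta=\frac{320\epsilon}{T},\qquad\beta=4\Delta,\qquad a=\frac{16^{m+1}k\Delta}{H}.$$

We require

$$T\ge\max\{4^p,\,8(m+1)\},\qquad\beta\le1/2,\qquad a\le h. \tag{4}$$

In particular, $a\le1/2$.

**The secret.** An answer key is a map $\sigma:\mathcal Z\to\mathbb F_2$. We encode it one coordinate at a time. Set $\sigma_0=\sigma$ and, for $l\in[m]$,

$$\sigma_l(j,r_1,\dots,r_l,i_{l+1},\dots,i_m)=\big\langle v_{r_l},\ \sigma_{l-1}(j,r_1,\dots,r_{l-1},\,\cdot\,,i_{l+1},\dots,i_m)\big\rangle.$$

For $j\in[J]$ and $r\in[q]^m$, a *share vector* $s(j,r)\in\mathbb F_2^k$ is any vector whose coordinates sum to $\sigma_m(j,r)$. The *secret* is the pair $(\sigma,s)$. Only $f$ will depend on it.

**The data process.** Choose $K$ open cubes $\mathcal C_r$, $r\in[q]^m$, from the grid of mesh $h$ on $\Xi$. We call $r$ the *register* of a point in $\mathcal C_r$. Define

$$\psi(\gamma)=\min\Big\{\frac12,\ \frac2h\operatorname{dist}\Big(\gamma,\ \mathbb R^p\setminus\bigcup_r\mathcal C_r\Big)\Big\}.$$

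Let $S_r$ be the cube of volume $1/(4TK)$ concentric with $\mathcal C_r$, and let $S=\bigcup_rS_r$. Since $(h/2)^p\ge4^{-p}/K$, the side of $S_r$ is at most $h/2$. Hence $\psi=1/2$ on $S$.

Cut each $S_r$ into congruent slabs, labeled by a question $z\in\mathcal Z$, an echo $e\in\mathcal Z$, two bits $y,\kappa$, and vectors $g(1),\dots,g(J)\in\mathbb F_2^k$. We write $z(\xi),e(\xi),\dots$ for the labels of $\xi\in S$.

From any $\gamma$, the next point is uniform on $\Xi\setminus S$ with probability $1/2$. Otherwise it is uniform in a slab whose register and labels are drawn in three independent groups.

1. The question $z'$ and the bit $\kappa'$ are independent and uniform.
2. If $\gamma\in S$, then with probability $1-1/T$ we set $e'=z(\gamma)$. In all other cases $e'$ is uniform. Given $e'$, the bit $y'$ is a $\beta$-copy of $\sigma(e')$.
3. If $\gamma\in\mathcal C_r$, a *shift* occurs with probability $\psi(\gamma)$. In a shift, $r'=(r_2,\dots,r_m,\rho)$ with $\rho$ uniform, and the bits of each $g'(j)$ are independent $a$-copies of the bits of $s(j,r)$. In all other cases $(r',g')$ is uniform.

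Off $S$, the density lies in $[1/2,1]$. On $S$, it is $2T$ times the likelihood ratio of the slab with respect to a uniform slab. Groups 2 and 3 contribute ratios in $[1/(2T),2Z]$ and $[1/2,K(1+a)^{Jk}]$, respectively. Therefore

$$1/2\le f\le4TZK\exp(aJk). \tag{5}$$

**The quiz.** The vector $x_t$ is a binary encoding of a status and of the charge incurred at stage $t$. The cost $c_t$ is this charge, plus $1/2$ if $t=T$, extended continuously to $\mathbb R^d$. Charges are zero unless specified. The initial status is *idle*, and $\xi_1=0\notin S$.

Suppose the status before stage $t$ is idle or a *claim* $(z,b)\in\mathcal Z\times\mathbb F_2$. If it is a claim and $\xi_t\in S$, there are two cases.

- If $e(\xi_t)=z$, the charge is $\big(\beta-(-1)^{b+y(\xi_t)}\big)/8$.
- If $e(\xi_t)\ne z$, the charge is $\sqrt{1-\beta^2}\,(-1)^{b+\kappa(\xi_t)}/8$, and an audit of $(z,b)$ begins at stage $t$.

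Unless an audit begins, the old status is discarded. If $\xi_t\in S$ and $t\le T_0$, the decision maker must then make a new claim $(z(\xi_t),b')$, choosing $b'$ freely. Otherwise the new status is idle. A claim $(z,b)$ is *false* if $b\ne\sigma(z)$.

**The audit.** Write $z=(j,i_1,\dots,i_m)$. The audit consists of $H$ consecutive runs, after which there are no further choices or charges. A run starting at stage $\tau$ sets $b_0=b$ and performs the following steps for $l=1,\dots,m$.

- At stage $\tau+l-1$, the decision maker chooses a message $w_l\in\mathbb F_2^n$ whose entry $i_l$ equals $b_{l-1}$.
- At stage $\tau+l$, the run *survives* if the observed point lies in $S$ and its register ends with $(\rho_1,\dots,\rho_{l-1},\rho_l)$ for some $\rho_l$. In that case we record $\rho_l$ and set $b_l=\langle v_{\rho_l},w_l\rangle$. Otherwise the run has no further choices or charges.

If the run survives all $m$ steps, the decision maker chooses, at stage $\tau+m$, a bet $u\in\mathbb F_2^k$ with coordinate sum $b_m$. If the next point $\xi$ lies in $S$, the charge is

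$$\frac{\lambda_z}8\Big(\frac a2-Y\Big),\qquad Y=1-\frac2k\,|u+g(j)|, \tag{6}$$

where $g(j)$ is read from $\xi$. In every case, the next run starts at stage $\tau+m+1$. The audit ends by stage $T_0+1+H(m+1)\le T$.

It remains to define the stake $\lambda_z$. Let $\pi_l=(1+q^{1-l})/4$. Let $\omega_i$ be the least fraction of indices $\rho$ with $\langle v_\rho,w\rangle=1$, over all $w$ whose entry $i$ is $1$. By (3),

$$\lambda_z:=\prod_{l=1}^m(16\,\pi_l\,\omega_{i_l})^{-1}\le1.$$

The status stores the claim, the counters, the recorded symbols, and the current message or bet. Thus $d=\mathcal O(\log(TZK)+n+k)$ bits suffice.

## 3 Sample Complexity Analysis

We work under the following conditions.

- **(A1)** There are compact sets $X_t\subset\mathbb R^d$ of diameter at most $D$, with $X_0=\{x_0\}$, such that $\mathcal X_t(x,\xi)$ is a nonempty compact subset of $X_t$ for all $x\in X_{t-1}$ and $\xi\in\Xi$.
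- **(A2)** Each $Q_t(\cdot,\xi)$ maps $X_{t-1}$ into $[0,1]$ and is $L$-Lipschitz there.
- **(A3)** Each $f(\cdot\,|\,\gamma)$ is square-integrable and at least $\underline f>0$.
- **(A4)** For each $x\in X_t$, both $\mathbb E_\gamma[Q_{t+1}(x,\xi')]$ and $\mathbb E_\gamma[Q_{t+1}(x,\xi')^2]$ are $M$-Lipschitz in $\gamma$.

These imply (A1)–(A4) of [10], where the diameter and Lipschitz bounds are imposed only on each feasible region separately. Our lower bounds therefore apply to their class. Their fifth assumption concerns only the kernel used by MRST.

We state the main result first.

**Theorem 1 (Lower Bound for Policies).** *For every $p\ge1$ there is a constant $C$ such that the following holds for all $T\ge C$ and $\epsilon\in(0,1]$. There are a program (1) and a finite family of densities, each satisfying (A1)–(A4) with*

$$\underline f=1/2,\qquad L=M=1,\qquad d\le C\log\Lambda,\qquad D=\sqrt d,$$

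*such that every method has $\mathbb P(\mathrm{Sub}>\epsilon)\ge1/3$ for some member of the family. This holds in either of the following cases.*

*(a) $N\le C^{-1}(\Lambda/\log\Lambda)^{p+2}$.*

*(b) $\epsilon\ge2^{-T}$ and $N\le\Lambda^{\,p+2-C/\log\log\Lambda}$. In this case the family can be chosen with $f\le\Lambda^{2p+2}$.*

*Every member has optimal value $1/2$ and a single feasible first-stage decision.*

We first compute the value of an audit and verify the assumptions. We then show that the history does not reveal the answers.

**Lemma 1.** *From any starting point, the least expected total charge of the runs in an audit of $(z,b)$ is $\Delta\,\mathbb I(b\ne\sigma(z))$.*

*Proof.* Choices in one run do not affect the other runs, so consider a single run. Call $b_l$ false if it differs from $\sigma_l(j,\rho_1,\dots,\rho_l,i_{l+1},\dots,i_m)$. We show by backward induction that, after $l$ survived steps, the least expected charge is $U_l\,\mathbb I(b_l\text{ false})$, where

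$$U_l=\frac{\lambda_za}{16k}\prod_{l'=l+1}^m\pi_{l'}\,\omega_{i_{l'}}\le\frac a{16}. \tag{7}$$

For $l=m$, the current point lies in $S_r$ with $r=(\rho_1,\dots,\rho_m)$. The next point lies in $S$ with probability $1/2$, and then results from a shift with probability $1/2$. The expected charge is therefore

$$\frac12\cdot\frac{\lambda_z}8\cdot\frac a2\cdot\frac{2|u+s(j,r)|}k=U_m\,|u+s(j,r)|.$$

Under the parity constraint on $u$, the least possible distance is $\mathbb I(b_m\text{ false})$.

Now consider step $l$. It is survived with probability $\pi_l$, and $\rho_l$ is uniform given survival. For $l=1$ this holds from every starting point. For $l\ge2$, a shift guarantees survival, while a uniform register has the required entries with probability $q^{1-l}$.

Put $w^\star=\sigma_{l-1}(j,\rho_1,\dots,\rho_{l-1},\cdot,i_{l+1},\dots,i_m)$. The bit $b_l$ is false exactly when $\langle v_{\rho_l},w_l+w^\star\rangle=1$. If $b_{l-1}$ is true, the message $w_l=w^\star$ is feasible and has value zero. If it is false, $w_l+w^\star$ ranges over all vectors whose entry $i_l$ is $1$. The least value is then $\pi_l\omega_{i_l}U_l=U_{l-1}$.

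Finally, $U_0=a/(16^{m+1}k)=\Delta/H$. ∎

**Lemma 2.** *Under (3) and (4), every secret yields an instance satisfying (A1)–(A4) with $\underline f=1/2$, $L=M=1$ and $D=\sqrt d$. Its optimal value is $1/2$, and making a false claim at stage $t$ gives $G_t=\Delta/2$.*

*Proof.* Let $X_t$ be the set of reachable binary vectors. Then (A1) is immediate, and (A3) follows from (5).

*Quiz statuses.* We show by backward induction that, for $t<T$ and all $\gamma$,

$$V_t(\text{idle},\gamma)=\frac12,\qquad V_t((z,b),\gamma)=\frac12+\frac\Delta2\,\mathbb I(b\ne\sigma(z)). \tag{8}$$

A true claim is available whenever a claim is required. Hence $Q_{t+1}=1/2$ after an idle status, and also after a claim when $\xi'\notin S$.

After a claim $(z,b)$, condition on $\xi'\in S$ and on the echo $e'$. If $e'=z$, then $Q_{t+1}-1/2$ equals the first quiz charge. If $e'\ne z$, it equals the second quiz charge plus $\Delta\,\mathbb I(b\ne\sigma(z))$, by Lemma 1. In both cases it has

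$$\text{mean }\ \Delta\,\mathbb I(b\ne\sigma(z))\qquad\text{and}\qquad\text{variance }\ (1-\beta^2)/64.$$

Since $\mathbb P_\gamma(\xi'\in S)=1/2$ for every $\gamma$, this proves (8). It also shows that both moments in (A4) are constant in $\gamma$. The statements about the optimal value and $G_t$ follow from (8).

*Condition (A2).* Each $Q_t$ is the sum of $1/2$, a current charge of absolute value at most $3/16$, and a least expected future charge in $[0,\Delta+a/16]$. Thus $Q_t\in[0,1]$. Distinct binary vectors are at distance at least $1$, so we may take $L=1$.

*Audit statuses.* Here $Q_{t+1}(x,\xi')$ is constant off $S$, and on $S$ it depends only on $(r',g')$. Given $\xi'\in S$, we compare its moments under a shift with its moments under uniform $(r',g')$.

- If the run has failed or the audit is over, $Q_{t+1}$ is constant.
- If a message is pending, $Q_{t+1}$ varies by at most $a/16$, by (7).
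- If a bet is pending, $Q_{t+1}=F-\lambda_zY/8$ for a constant $F\in[0,1]$. The variable $Y$ is an average of $k$ independent terms. A shift moves their means from $0$ by at most $a$ and leaves their squares unchanged. So it changes $\mathbb E Y$ by at most $a$ and $\mathbb EY^2$ by at most $a^2$.

In each case, a shift changes either moment of $Q_{t+1}$ by at most $a$. Each function in (A4) therefore equals $F_0+\psi(\gamma)F_r$ on $\mathcal C_r$, with $|F_r|\le a/2$, and equals $F_0$ outside the cubes. The function $\psi$ is $(2/h)$-Lipschitz and vanishes on the cube boundaries. Hence (A4) holds with $M=a/h\le1$. ∎

The next proposition is the statistical part of the argument.

**Proposition 1.** *Assume (3) and (4). Put $\nu=\lfloor1/(4a^2)\rfloor$ and $\bar N=2N+3T$, and suppose that*

$$2^{1-T}+K\exp(-\nu/6)+JK2^{-k}\le\frac1{100},\qquad\bar N\le\min\Big\{\frac{K\nu}{40},\ \frac Z{100\beta^2}\Big\}. \tag{9}$$

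*Then every method has $\mathbb P(\mathrm{Sub}>\epsilon)\ge1/3$ for some secret.*

*Proof.* Draw $\sigma$ uniformly. Given $\sigma$, draw the share vectors independently and uniformly subject to their parity constraints.

We use one elementary bound twice. The laws of $i$ independent $\theta$-copies of $0$ and of $1$ have Hellinger affinity $(1-\theta^2)^{i/2}$. Their total variation distance is therefore at most

$$\sqrt{1-(1-\theta^2)^i}\le\theta\sqrt i. \tag{10}$$

Steps 1–3 modify the joint law of $\sigma$ and the three trajectories: the two historical ones and the one in (1).

*Step 1: a fixed start.* Replace each historical trajectory by the last $N+1$ points of a path with $N+T$ transitions started at $0$. Two copies of the chain can be coupled at each step with probability $1/2$, so this costs at most $2^{1-T}$ in total variation. All three paths now start at $0$, and together they have at most $\bar N$ transitions.

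*Step 2: few visits to each cube.* Fix the secret and extend the paths indefinitely. Cut them into blocks, each consisting of a point outside $S$ and the consecutive points of $S$ that follow it. The blocks are independent. The departure points of the first $i$ transitions of a path lie in its first $i$ blocks, so $\bar N$ fixed blocks contain all relevant departures.

Position $l\ge0$ of a block exists with probability $2^{-l}$. Given that it exists, it lies in $\mathcal C_r$ with probability at most $1/K$. Indeed, the law of the initial point treats all cubes alike, and shifting a uniform register gives a uniform register.

Let $W$ count the points of a block in $\mathcal C_r$. Then $\mathbb P(W\ge1)\le2/K$. Given $W\ge1$, the variable $W$ is dominated by a geometric variable on $\{1,2,\dots\}$ with parameter $1/2$. Thus

$$\mathbb E(4/3)^W\le1+\frac2K\sum_{i\ge1}(2/3)^i=1+\frac4K.$$

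By Markov's inequality, more than $\nu$ transitions depart from $\mathcal C_r$ with probability at most $(3/4)^\nu\exp(4\bar N/K)\le\exp(-\nu/6)$.

Now draw in advance, for each $(j,r)$, a stack of $\nu$ independent coordinatewise $a$-copies of $s(j,r)$. Let successive shifts from $\mathcal C_r$ use successive entries, and use fair bits if the stack runs out. This modification costs at most $K\exp(-\nu/6)$.

*Step 3: the stacks hide the key.* Let $\mu_0,\mu_1$ be the laws of $\nu$ independent $a$-copies of $0$ and of $1$. Given $\sigma$, the stacks are independent, and stack $(j,r)$ has law

$$\Big(\frac{\mu_0+\mu_1}2\Big)^{\otimes k}+(-1)^{\sigma_m(j,r)}\Big(\frac{\mu_0-\mu_1}2\Big)^{\otimes k}.$$

By (10), the second term has $\ell_1$ norm at most $(a\sqrt\nu)^k\le2^{-k}$. Delete it from every stack, at a cost of at most $JK2^{-k}$. The stacks are now independent of $\sigma$. We call the result the *ideal experiment*. By (9), it is within $1/100$ of the original in total variation.

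*Step 4: false claims.* For $2\le t\le T_0$, let $\mathcal E_t$ be the event that a claim is required at stage $t$. This means that $\xi_t\in S$ and no echo has mismatched up to stage $t$. The event does not depend on the method. Its probability $\alpha_t$ is the same for every secret and in the ideal experiment, and

$$\alpha_t\ge\tfrac12(1-t/T)\ge\tfrac14.$$

In the ideal experiment, condition on the seed and on everything in the historical paths and in $\xi_1,\dots,\xi_t$ except the bits $y$. For a point of $S$, this means its register, its other labels, and its relative position in its slab. Transitions never depend on the bit $y$ of the current point, so this information is independent of $\sigma$.

On $\mathcal E_t$, let $n_t$ count the points among these whose echo is $z(\xi_t)$. The only information about $\sigma(z(\xi_t))$ consists of $n_t$ independent $\beta$-copies. By (10), the claim is false with conditional probability at least $(1-\beta\sqrt{n_t})/2$.

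Given $\mathcal E_t$, the question $z(\xi_t)$ is uniform and independent of all these echoes. Hence $\mathbb E[n_t\mid\mathcal E_t]\le\bar N/Z$. By Jensen's inequality and (9), a false claim is made at stage $t$ with probability at least $0.45\alpha_t$. In the original experiment, this probability is at least $0.45\alpha_t-0.01\ge0.4\alpha_t$.

*Step 5: summing the gaps.* In the original experiment, define

$$\Psi=\frac{\sum_{t=2}^{T_0}\mathbb P(\text{false claim at stage }t\mid\text{secret, history, seed})}{\sum_{t=2}^{T_0}\alpha_t}\in[0,1].$$

We have $\mathbb E\Psi\ge0.4$, so $\mathbb P(\Psi>0.1)\ge1/3$. The same inequality must hold conditionally on some secret. When $\Psi>0.1$, identity (2) and Lemma 2 give

$$\mathrm{Sub}>\frac\Delta2\cdot\frac1{10}\cdot\frac{T_0-1}4\ge\frac{\Delta T}{320}=\epsilon.\qquad∎$$

*Proof of Theorem 1.* All estimates below hold for large $T$, uniformly in $\epsilon$. Take $k=\lceil(2p+3)\log_2\Lambda\rceil$. We have $\beta\le1/2$, $\beta^2=\mathcal O(1/\Lambda)$ and $T\le\sqrt\Lambda$. Whenever $8(m+1)\le T$, we also have

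$$1/\Lambda\le a=\Theta(16^mmk/\Lambda).$$

(a) Take $m=n=1$, $v_\rho=1$, $q=K=\lfloor1/a\rfloor^p$ and $J=\lceil\Lambda^{p+2}\rceil$. Then (3) and (4) hold. The minimum in (9) is of order $K\nu=\Theta((\Lambda/\log\Lambda)^{p+2})$.

(b) Take $n=\lceil\log\Lambda\rceil$ and $q=8n$. By Hoeffding's inequality, independent uniform vectors violate (3) with probability at most $2^n\exp(-q/8)<1$. So suitable vectors exist.

Write $o(1)$ for $\mathcal O(1/\log\log\Lambda)$, and let $m_0=\lceil p\log\Lambda/\log q\rceil$. Since $\epsilon\ge2^{-T}$, we have $\log\Lambda\le T$, and so $8(m_0+1)\le T$. The parameter $a$ increases with $m$, and its value at $m_0$ is $a_0=\Lambda^{-1+o(1)}$.

Let $m$ be the largest integer with $q^m\le(2a_0)^{-p}$. Then $1\le m\le m_0$, $K=\Lambda^{p-o(1)}$, and $h\ge K^{-1/p}/2\ge a$. Hence (4) holds. With $J=\lfloor1/(ak)\rfloor$ we obtain

$$Z=JK8^{-m}=\Lambda^{p+1-o(1)}.$$

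Both terms of the minimum in (9) are therefore at least $\Lambda^{p+2-o(1)}$. By (5), $f\le11TZK\le\Lambda^{2p+2}$.

In both cases $K\le\Lambda^p$, $J\le2\Lambda^{p+2}$ and $\nu\ge\Lambda$, which gives the first condition in (9). Moreover, $d=\mathcal O(\log\Lambda)$. The first-stage decision is forced because $\xi_1\notin S$. Lemma 2 and Proposition 1 complete the proof. ∎

Integrality is not the source of the difficulty.

**Corollary 1.** *Theorem 1(a) also holds for a program with affine costs and polyhedral constraints on $(x_{t-1},x_t)$.*

*Proof.* When $m=n=1$, the message and $b_1$ both equal $b$. A decision then consists of $b$ and $u$ (zero when unused), the charge, and a binary record determined by $\xi_1,\dots,\xi_t$. Store the charge as one real coordinate, so that $c_t$ is affine. For each $t$ and $\xi$, replace the finite set of feasible pairs $(x_{t-1},x_t)$ by its convex hull.

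Records are vertices of a cube, so a reachable point mixes only decisions with the same record. Read $(-1)^b$, $\mathbb I(b\ne\sigma(z))$ and Hamming distance as $1-2b$, $|b-\sigma(z)|$ and $\ell_1$ distance. For a fixed record and $\xi$, the value formulas above are then affine in $(b,u)$. By backward induction, they are the value functions of the relaxed program.

Their gradients have norm at most $1$, and distinct records are at distance at least $1$. This gives (A2). The proof of (A4) is unchanged, except that both variances after a claim acquire the factor $(1-2b)^2$.

Finally, a fractional claim has gap $\Delta|b-\sigma(z)|/2$. This is the expected gap of a random binary claim with mean $b$, so the proof of Proposition 1 applies. ∎

**Remark 1.** In Theorem 1, the binary vector may instead be read as a number in $[0,1]$. This gives $d=D=1$ and $L=\Lambda^{\mathcal O(1)}$. Under either encoding, these parameters affect the bound of [10], and those of the next section, only by logarithmic factors.

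**Remark 2.** Greedy policies are known to lose an extra horizon factor for particular algorithms, such as approximate value iteration with aggregated states [16]. Online optimistic $Q$-learning [1] and policy gradient methods [12] avoid this loss under their respective assumptions. Xi and Xie [17] show that the last iterate of fitted $Q$-iteration suffers it through sampling noise, but there too a different output avoids it. Theorem 1 applies to every method. In inventory control with i.i.d. demand, Qin, Simchi-Levi and Zhu [11] find a separation in the opposite direction: the value is harder to learn than the policy.

The closest information-theoretic results we know are those of Foster et al. [2] and Jia et al. [3] for offline reinforcement learning. We borrow from them the idea of using very many states with equal values and different dynamics. Their bounds concern general Markov decision processes and abstract function classes. Here the randomness is exogenous, it covers all of $\Xi$ at every step, and the complexity is polynomial.

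The audit is the sum-check protocol [6] in its tensor-code form [7], with the data process supplying the coins as in games against nature [9]. Step 3 uses the XOR lemma for statistical distance [14]. Parity plays the role that moment matching plays in lower bounds for the $L_1$ norm of a regression function [5].

## 4 Upper Bounds

The results of this section assume (A1)–(A4) with known constants and $L,M\ge1$. We reuse the letters $K$, $n$, $y$ and $W$. The first result is a standard argument in the spirit of [10, 15], included to show that Theorem 1 is sharp.

**Theorem 2.** *Some method has $\mathrm{Sub}\le\epsilon$ with probability at least $1-\delta$, using $N=\widetilde{\mathcal O}(dM^p\underline f^{-1}\,T^{2p+4}\epsilon^{-p-2})$ observations.*

*Proof.* Fix $\theta\in(0,1]$. Let $\mathcal N_t\subseteq X_t$ be a $(\theta/L)$-net of size at most $(1+2DL/\theta)^d$. For a table $W:\mathcal N_t\to\mathbb R$, put

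$$(\mathsf B_tW)(x,\xi)=\min\big\{c_t(x',\xi)+W(y):\ x'\in\mathcal X_t(x,\xi),\ y\in\mathcal N_t,\ \|x'-y\|\le\theta/L\big\}.$$

Call a measurably selected minimizer $x'$ *greedy*. Since $V_t(\cdot,\xi)$ is $L$-Lipschitz, the greedy decision satisfies

$$\max_y|W(y)-V_t(y,\xi)|\le\eta\ \Longrightarrow\ |(\mathsf B_tW)(x,\xi)-Q_t(x,\xi)|\le\eta+\theta\ \text{ and }\ G_t\le2(\eta+\theta). \tag{11}$$

Partition $\Xi$ into $K=\lceil M\sqrt p/\theta\rceil^p$ equal cubes, and let

$$n=\big\lceil\theta^{-2}\log\big(4TK(1+2DL/\theta)^d/\delta\big)\big\rceil.$$

Use the first trajectory $\gamma_1,\dots,\gamma_{N+1}$. The number of visits of $\gamma_1,\dots,\gamma_N$ to a cube dominates a $\mathrm{Bin}(N,\underline f/K)$ variable. If $N\ge8Kn/\underline f$, a Chernoff bound shows that every cube is visited $n$ times, with probability at least $1-\delta/2$.

Let $I(\gamma)$ be the first $n$ visit times of the cube containing $\gamma$. Set $W_T=0$ and

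$$W_t(y,\gamma)=\frac1n\sum_{i\in I(\gamma)}\big(\mathsf B_{t+1}W_{t+1}(\cdot,\gamma_{i+1})\big)(y,\gamma_{i+1}).$$

Along the visit times of a cube, the variables $Q_{t+1}(y,\gamma_{i+1})-V_t(y,\gamma_i)$ are martingale differences with conditional range of length $1$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta/2$ their averages are at most $\theta$ in absolute value, for all stages, net points and cubes.

By (11) and (A4), each backward step adds at most $3\theta$ to the error. Hence $|W_t-V_t|\le3\theta(T-t)$. The greedy policy has $G_t\le6\theta(T-t)+2\theta$, and so $\mathrm{Sub}\le3\theta T^2$. Take $\theta=\epsilon/(3T^2)$. ∎

With $\theta=\epsilon/(6T)$, the same proof gives $G_1\le\epsilon$ from $\widetilde{\mathcal O}(dM^p\underline f^{-1}(T/\epsilon)^{p+2})$ observations. Thus the exponent $2p+4$ is twice what suffices for the first decision.

Under a density bound one can do better, by combining Rust's random grids [13] with policy selection on fixed scenarios [8]. The method is not computationally efficient.

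**Theorem 3.** *Suppose also that $f\le\bar f$ for a known $\bar f$. Some method has $\mathrm{Sub}\le\epsilon$ with probability at least $1-\delta$, using*

$$N=\mathrm{poly}(d,M,\bar f/\underline f)\cdot\widetilde{\mathcal O}\big(T^{p+7}\epsilon^{-p-4}+T^{11}\epsilon^{-6}\big)$$

*observations. In particular, for $p\ge4$ and fixed $\epsilon$, the density bound in Theorem 1(b) cannot be replaced by $T^{o(1)}$.*

*Proof.* Each of the three random steps below is allowed failure probability $\delta/3$. First, use the first trajectory as above to choose $x_1$ with $G_1\le\epsilon/2$.

*A small class of policies.* Put $\epsilon'=\epsilon\underline f/(6\bar f)$ and $\theta=\epsilon'/(10T^2)$, and define $\mathcal N_t$ and $\mathsf B_t$ for this $\theta$. Let $O$ be the centers of a partition of $\Xi$ into $\mathcal O((MT/\epsilon')^p)$ cubes of diameter at most $T\theta/M$. Draw $n=\widetilde{\mathcal O}(d\bar f^2\theta^{-2})$ independent uniform points $\zeta_i$, and let $\Gamma=O\cup\{\zeta_1,\dots,\zeta_n\}$.

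Hoeffding's inequality gives, simultaneously for all $\gamma\in\Gamma$, $t<T$ and $y\in\mathcal N_t$,

$$\Big|\frac1n\sum_if(\zeta_i|\gamma)\,Q_{t+1}(y,\zeta_i)-V_t(y,\gamma)\Big|\le\theta,\qquad\Big|\frac1n\sum_if(\zeta_i|\gamma)-1\Big|\le\theta.$$

When $\gamma=\zeta_i$, we condition on that point; its own term contributes at most $\bar f/n$.

Let $\mathcal P$ be the set of stochastic $\Gamma\times[n]$ matrices whose entries are multiples of $1/\lceil n/\theta\rceil$. Then $\log|\mathcal P|=\widetilde{\mathcal O}(n(|O|+n))$. Normalizing and rounding the weights $f(\zeta_i|\gamma)$ yields $P^\star\in\mathcal P$ with

$$\Big|\sum_iP^\star(\gamma,i)\,Q_{t+1}(y,\zeta_i)-V_t(y,\gamma)\Big|\le3\theta.$$

For $P\in\mathcal P$, set $W_T=0$. For $\gamma\in\Gamma$, let $W_t(y,\gamma)$ be the projection onto $[0,1]$ of

$$\sum_iP(\gamma,i)\big(\mathsf B_{t+1}W_{t+1}(\cdot,\zeta_i)\big)(y,\zeta_i).$$

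The policy of $P$ starts with $x_1$. It then acts greedily for $W_t(\cdot,o)$, where $o\in O$ is the center of the cube containing $\xi_t$. For $P^\star$, (11) gives $|W_t-V_t|\le4\theta(T-t)$ on $\Gamma$. Moving from $o$ to $\xi_t$ adds at most $T\theta$. Hence $\sum_{t\ge2}G_t\le10\theta T^2=\epsilon'$ on every path.

*Selection.* After its first point, cut the second trajectory into segments of length $T-1$. Treat each segment as $\xi_2,\dots,\xi_T$, and select the matrix $\widehat P$ whose policy has the least average cost.

Let $R_P(\xi)=\mathbb E[\sum_{t\ge2}G_t\mid\xi_2=\xi]\ge0$ for the policy of $P$. Given the past, the cost on a segment preceded by $\gamma$ has mean $\mathbb E_\gamma[Q_2(x_1,\xi')+R_P(\xi')]$. Greedy stage costs lie in $[-1,2]$, because $Q_t,V_t,W_t\in[0,1]$.

By the Azuma–Hoeffding inequality, $\mathcal O(T^2\epsilon'^{-2}\log(6|\mathcal P|/\delta))$ segments bring every average cost within $\epsilon'$ of the average of its conditional means. The terms $Q_2$ cancel when we compare $\widehat P$ with $P^\star$, so $\underline f\int R_{\widehat P}\le3\epsilon'$. Therefore

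$$\mathrm{Sub}\le\frac\epsilon2+\bar f\int R_{\widehat P}\le\epsilon.$$

The segments use $\widetilde{\mathcal O}(T^3\epsilon'^{-2}n(|O|+n))$ observations, which gives the stated bound. For $p\ge4$ we have $11\le p+7<2p+4$, which proves the last statement. ∎

## 5 Conclusion

Under (A1)–(A4), with logarithmically many decision variables, the minimax sample complexity of an implementable policy is $T^{2p+4}\epsilon^{-p-2}$ up to logarithmic factors. No change of kernel, bandwidth or optimization scheme can extend the first-stage bound of [10] to the policy without further assumptions. The obstacle is that (A4) constrains only the optimal cost-to-go, whose smoothness can rest on recourse actions that are rarely triggered.

Our hard densities are discontinuous and grow with the horizon, so Theorem 1 does not address smooth transition laws. Theorem 3 shows that a constant upper bound on the density already lowers the exponent when $p\ge4$. We leave open the exact exponent in that case, and whether an efficient method attains it.

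## References

[1] Dong, S., Van Roy, B., and Zhou, Z. (2019). Provably efficient reinforcement learning with aggregated states. arXiv:1912.06366.

[2] Foster, D. J., Krishnamurthy, A., Simchi-Levi, D., and Xu, Y. (2021). Offline reinforcement learning: Fundamental barriers for value function approximation. arXiv:2111.10919.

[3] Jia, Z., Rakhlin, A., Sekhari, A., and Wei, C.-Y. (2024). Offline reinforcement learning: Role of state aggregation and trajectory data. arXiv:2403.17091.

[4] Kakade, S. and Langford, J. (2002). Approximately optimal approximate reinforcement learning. *ICML*.

[5] Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113.

[6] Lund, C., Fortnow, L., Karloff, H., and Nisan, N. (1992). Algebraic methods for interactive proof systems. *Journal of the ACM*, 39.

[7] Meir, O. (2013). IP = PSPACE using error-correcting codes. *SIAM Journal on Computing*, 42.

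[8] Ng, A. Y. and Jordan, M. I. (2000). PEGASUS: A policy search method for large MDPs and POMDPs. *UAI*.

[9] Papadimitriou, C. H. (1985). Games against nature. *Journal of Computer and System Sciences*, 31.

[10] Park, H. and Hanasusanto, G. A. (2024). Sample complexity of data-driven multistage stochastic programming under Markovian uncertainty. arXiv:2412.19299.

[11] Qin, H., Simchi-Levi, D., and Zhu, R. (2026). Information limits of multistage inventory control: Learning, valuation, and censoring. arXiv:2609.37380.

[12] Russo, D. (2020). Approximation benefits of policy gradient methods with aggregated states. arXiv:2007.11684.

[13] Rust, J. (1997). Using randomization to break the curse of dimensionality. *Econometrica*, 65.

[14] Sahai, A. and Vadhan, S. (2003). A complete problem for statistical zero knowledge. *Journal of the ACM*, 50.

[15] Singh, S. P. and Yee, R. C. (1994). An upper bound on the loss from approximate optimal-value functions. *Machine Learning*, 16.

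[16] Van Roy, B. (2006). Performance loss bounds for approximate value iteration with state aggregation. *Mathematics of Operations Research*, 31.

[17] Xi, S. and Xie, T. (2026). Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation. arXiv:2612.22753.
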